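# Computing Prefix Probabilities Word by Word in Less than Cubic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Stolcke's probabilistic Earley parser reports the probability of each prefix of its input as soon as that prefix has been read, in total time $O(l^3)$ for $l$ words. Later incremental algorithms have kept this dependence on $l$. We improve it at the price of a small relative error $\varepsilon$ and a small probability of failure. a) For every fixed stochastic context-free grammar and every input, all prefix probabilities can be reported incrementally in time $\varepsilon^{-1}l^3/2^{\Omega(\sqrt{\log l})}$. This follows from a reduction to Boolean online matrix-vector multiplication that also preserves polynomial savings. b) If the input is generated by the grammar itself and long sentences are not too rare, a sampling variant needs only $O(l^{5/2}\log l)$ operations for constant error, without fast matrix multiplication. Both algorithms approximate only those completions that join two long constituents, of which any one parse has few.

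## 1 Introduction

A stochastic context-free grammar (SCFG) can serve as a language model if one can compute its *prefix probabilities*: the probability $\pi_j$ that a sentence begins with the words $x_0\ldots x_{j-1}$. The ratio $\pi_{j+1}/\pi_j$ is then the conditional probability of the next word. Decoding and generation need this computation to be *incremental*, meaning that $\pi_j$ is reported before $x_j$ is seen.

Stolcke (1994) solved this problem for arbitrary SCFGs in $O(l^3)$ total time, following Jelinek & Lafferty (1991) for grammars in Chomsky normal form (CNF). Subsequent work reduced the dependence on the grammar. With $n$ nonterminals in CNF, Nowak & Cotterell (2023) need $O(n^3l^2+n^2l^3)$ operations, and Opedal *et al.* (2023) need $O(|G|\,l^3)$ for a general grammar $G$.

Subcubic bounds are known for two easier tasks. If the whole input is available in advance, Valiant's (1975) method applies (Benedí & Sánchez 2007; Pasti *et al.* 2026). If probabilities are ignored, incremental recognition takes time $l^3/2^{\Omega(\sqrt{\log l})}$ (Dudek & Gawrychowski 2024). We know of no such bound for incremental probabilities, even approximate ones. Two difficulties arise. Chart entries differ by factors exponential in $l$, and relative errors can compound over the $\Theta(l)$ nodes of a parse.

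This paper proves the following.

1. On every input, incremental prefix probabilities can be computed to relative error $\varepsilon$ in time $\varepsilon^{-1}l^3/2^{\Omega(\sqrt{\log l})}$. For constant $\varepsilon$ this matches the form of the bound for recognition alone.
2. Any $O(m^{3-\Omega(1)})$ algorithm for Boolean online matrix-vector multiplication improves this to $\varepsilon^{-1}l^{3-\Omega(1)}$.
3. On inputs drawn from the grammar, $O(n^3l^2+n^{3/2}l^{5/2}\log(nl))$ operations suffice for constant error and failure probability. This requires a condition on sentence lengths that holds, for example, for running text.

Our algorithms are randomized and approximate, and the bounds concern total time rather than the delay at each word. We do not prove an unconditional worst-case exponent below 3.

## 2 Overview

Section 3 recalls the chart recurrences. Section 4 proves the first two results (Theorem 1), and Section 5 the third (Theorem 2). Section 5 depends only on Sections 3 and 4.1. Section 6 discusses earlier work and the origin of the techniques. Appendix A deals with rounding.

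**Notation.** The input is $x_0\ldots x_{l-1}$, and $l$ is known in advance. Positions are $i,j,k$, nonterminals are $X,Y,Z$, and $S$ is the start symbol. A parse tree $T$ has probability $P(T)$ and a yield of length $|T|$. We write $\mathcal T_j$ for the set of trees whose yield begins with $x_0\ldots x_{j-1}$. Thus $\pi_j=P(\mathcal T_j)$, and $1=\pi_0\ge\pi_1\ge\cdots$.

## 3 Forward and Inner Probabilities

As in Stolcke (1994), grammars are proper, consistent and free of useless nonterminals. We work in CNF. Any such SCFG has a CNF counterpart that generates its distribution conditioned on the sentence being non-empty (Abney *et al.* 1999). The conversion changes $\pi_j$, $j\ge1$, by a fixed factor. Rational rule probabilities become real algebraic numbers.

Let $P_L(X,Y)=\sum_ZP(X\to YZ)$ and $R=\sum_{t\ge0}P_L^t=(I-P_L)^{-1}$. The series converges (Stolcke 1994: Appendix A), and $R(Z,Z)\ge1$.

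The *inner probability* $\gamma(i,j,X)$ is the probability that $X$ derives $x_i\ldots x_{j-1}$. Together with the *forward probabilities* $\alpha$, it is computed by

$$
\begin{aligned}
\gamma(j-1,j,X)&=P(X\to x_{j-1}), &&(1)\\
\mu(i,X;k,Z)&=\sum_Y P(X\to YZ)\,\gamma(i,k,Y), &&(2)\\
\gamma(i,j,X)&=\sum_{i<k<j}\sum_Z\mu(i,X;k,Z)\,\gamma(k,j,Z)\qquad(j-i\ge2), &&(3)\\
\alpha(k,Z)&=\sum_{Z'}R(Z',Z)\sum_{i<k}\sum_X\alpha(i,X)\,\mu(i,X;k,Z')\qquad(k\ge1), &&(4)\\
\pi_j&=\sum_X\alpha(j-1,X)\,P(X\to x_{j-1}), &&(5)
\end{aligned}
$$

with $\alpha(0,Z)=R(S,Z)$. Equation (3) is Earley's completion step, and it is the only one whose total cost is cubic.

A triple $c=(i,j,X)$ is a *cell* in *column* $j$. A node of a tree *occupies* this cell if it has label $X$ and spans the words from position $i$ to position $j$. We then say that it *ends at* $j$.

Cells are ordered by increasing $j$, then decreasing $i$, then by nonterminal. Distinct nodes of a CNF tree have distinct spans, so this also orders the nodes of each tree. The nodes preceding a node in $(i,j,X)$ are its proper descendants and the nodes ending at or before $i$.

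## 4 Parsing with Approximate Completion

In *online matrix-vector multiplication* (OMv), an $m\times m$ Boolean matrix is given. Then up to $m$ vectors arrive, and each Boolean product must be returned before the next vector is seen. An algorithm has *saving* $\sigma$, a nondecreasing function, if it takes total time $m^3/\sigma(m)$ and, on each fixed instance, answers every query correctly with probability at least $2/3$.

We use two earlier results.

- **(LW)** There is an OMv algorithm with saving $\sigma(m)=2^{\Omega(\sqrt{\log m})}$ (Larsen & Williams 2017).
- **(AV)** The $(\min,+)$ product, and hence the $(\max,+)$ product, of two real $w\times w$ matrices can be computed by a Las Vegas algorithm in expected time $O(w^{2.998})$. The only operations on entries are additions, subtractions and comparisons (Alman & Vassilevska Williams 2026: Theorem 2).

**Theorem 1** Fix an SCFG with rational probabilities and an OMv algorithm with saving $\sigma$. Put $\sigma_l=\min\{\sigma(\lceil\sqrt l\rceil),\sqrt l\}$. For $0<\varepsilon\le1/2$ there is a randomized incremental algorithm that runs in time

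$$O\!\left(\frac{l^3\log l}{\varepsilon\,\sigma_l^{1/5000}}\right)$$

on a RAM with $O(\log l)$-bit words. On every input, with probability at least $1-1/l$, its $j$th output lies in $[(1-\varepsilon)\pi_j,(1+\varepsilon)\pi_j]$ for all $j\le l$. With (LW), the time is $\varepsilon^{-1}l^3/2^{\Omega(\sqrt{\log l})}$.

Here $\varepsilon\ge 1/l$ may be assumed, and outputs are floating-point numbers. In the rest of this section, constants may depend on the grammar.

### 4.1 Near and far completions

Fix an integer $b\ge1$, and assign position $i$ to *block* $\lfloor i/b\rfloor$.

**Definition 1**

a) A split $i<k<j$ is *far* if $\lfloor k/b\rfloor\ge\lfloor i/b\rfloor+2$ and $\lfloor j/b\rfloor\ge\lfloor k/b\rfloor+2$. Otherwise it is *near*. A binary node is far if its children meet at a far split.

b) A *run* evaluates (1)–(5) with one change. For each cell $c$, the part $F(c)$ of the sum (3) that comes from far splits is replaced by $\xi(c)F(c)$, for some *multiplier* $\xi(c)\ge0$. The values of the run are written $\hat\gamma,\hat\mu,\hat\alpha,\hat\pi$, and $F(c)$ is formed from these values.

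c) For a node $v$ of $T$, $\xi_{<v}(T)$ is the product of the multipliers of the far nodes preceding $v$. The product $\xi_{\le v}(T)$ also includes $v$ if $v$ is far. The product over the far nodes ending before position $j$ is $\xi_{<j}(T)$.

Each cell has at most $4b$ near splits. Both children of a far node span more than $b$ words.

**Lemma 1** The following hold in every run.

a) $\hat\pi_j=\sum_{T\in\mathcal T_j}P(T)\,\xi_{<j}(T)$.

b) For $c=(i,j,X)$,
$$\hat\alpha(i,X)F(c)=\sum_T P(T)\,\xi_{<v}(T),$$
summed over the $T\in\mathcal T_j$ with a far node $v$ in $c$. Likewise $\hat\alpha(i,X)\hat\gamma(c)=\sum_T P(T)\,\xi_{\le v}(T)$, summed over the $T\in\mathcal T_j$ with any node $v$ in $c$.

c) At most $\min(j,|T|)/b$ far nodes of $T$ end at or before $j$.

*Proof.* Induction on $j-i$ shows that $\hat\gamma(c)$ sums, over the subtrees that can occupy $c$, their probability times the multipliers of their far nodes. The value $F(c)$ is the same sum restricted to subtrees with a far root, with the root's multiplier omitted.

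Now consider the context of a marked node with label $X$ that starts at $i$. It consists of the path from the root and the subtrees hanging off that path. The subtrees on the right are unconstrained, so by consistency each sums to 1.

Cut the path at its steps to right children. A stretch of steps to left children sums to an entry of $R$. A step to a right child, together with the left sibling's subtree, sums to a value $\hat\mu$. This is recurrence (4), so $\hat\alpha(i,X)$ is the total weight of the contexts. The subtrees on the left contain exactly the nodes ending at or before $i$. This proves (b). Marking the preterminal above $x_{j-1}$ proves (a).

A subtree with $t$ leaves has at most $\max(0,t/b-1)$ far nodes. This follows by induction, since both children of a far node have more than $b$ leaves. The nodes ending at or before $j$ form disjoint subtrees with at most $\min(j,|T|)$ leaves in total. This proves (c), q.e.d.

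Errors in far sums therefore compound only $l/b$ times. A far sum may also be badly underestimated, provided its forward weight is small.

**Lemma 2** Let $\theta=\delta l/b<1$, where $0<\delta<1$, and let $\tau\ge0$. Suppose that each cell $c=(i,j',X)$ with $j'<j$ satisfies $\xi(c)\le1+\delta$ and at least one of

$$\xi(c)\ge1-\delta,\qquad \hat\alpha(i,X)F(c)\le\tau .$$

Then

$$(1-\theta)\pi_j-nl^2\tau\;\le\;\hat\pi_j\;\le\;e^\theta\pi_j .$$

*Proof.* The upper bound follows from Lemma 1(a,c). Call a cell *lost* if $\xi(c)<1-\delta$, and consider $T\in\mathcal T_j$.

If no far node of $T$ ending before $j$ occupies a lost cell, then $(1-\theta)P(T)\le P(T)\xi_{<j}(T)$. These terms sum to at most $\hat\pi_j$.

Otherwise let $v$ be the first such node. Then $(1-\theta)P(T)\le P(T)\xi_{<v}(T)$. By Lemma 1(b), the terms with $v$ in a given lost cell sum to at most $\tau$. There are at most $nl^2$ cells, q.e.d.

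### 4.2 Sums from maxima

The next lemma is the exponential-minimum estimator of Cohen (1997), applied to a matrix product.

**Lemma 3** Let $A$ and $V$ be nonnegative matrices with dimensions polynomial in $l$, and let $0<\delta<1$. Every entry of $AV$ can be estimated within a factor $1\pm\delta/2$ from $r=O(\delta^{-2}\log l)$ integer $(\max,+)$ products of the same shape. The failure probability is $l^{-d}$, for any chosen constant $d$.

The left factor of these products depends only on $A$ and $\delta$. If the nonzero entries of $A$ and $V$ lie in $[\eta,2]$, the finite integers involved lie in an interval of length $O(\delta^{-1}\log(l/\eta))$, except with the same probability.

*Proof.* Let $\delta'=\delta/20$, and draw independent exponential variables $E_k$ of mean 1. Form the integers

$$\lfloor(\ln A_{ik})/\delta'\rfloor\quad\text{and}\quad\lfloor\ln(V_{kj}/E_k)/\delta'\rfloor,$$

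using $-\infty$ for zero entries. Let $h_{ij}$ be their $(\max,+)$ product. It equals $-\infty$ exactly when $(AV)_{ij}=0$.

Otherwise $e^{-\delta'h_{ij}}$ is within a factor $e^{2\delta'}$ of $\min_kE_k/(A_{ik}V_{kj})$. This minimum is exponentially distributed with mean $1/(AV)_{ij}$. The average of $r$ independent copies is within a factor $1\pm\delta/10$ of its mean, except with probability $2e^{-\Omega(r\delta^2)}$. We return the reciprocal of the computed average.

The last claim holds because, with the required probability, all $E_k$ lie between $l^{-O(1)}$ and $O(\log l)$, q.e.d.

We now fix the parameters:

$$u=\lfloor\sigma_l^{1/5000}\rfloor,\qquad s=\frac{\varepsilon u}{\log l},\qquad b=\lceil l/s\rceil,\qquad\delta=\frac{\varepsilon}{10s},\qquad w=u^{2000},\qquad W=uw .$$

The aim is time $O(l^3/s)$. If $s<1$, the ordinary algorithm achieves this, so assume $s\ge1$ and $l$ large. Then

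$$\log l\le u,\qquad\theta\le\varepsilon/10,\qquad r\log l=O(u^2),\qquad w\le l^{1/5}\le b,\qquad b\ge\sqrt l .$$

### 4.3 The reference chart

The input is divided into *epochs* of $w$ words. The parser maintains a *reference chart*: a run over all finished epochs in which every multiplier lies in $[1-\delta,1+\delta]$. Lemma 2 applies to it with $\tau=0$.

Suppose the reference chart ends at column $j_0$ and the next $w$ words have all been read. For a new column $j$, every far split has $k<j-b\le j_0$. The coefficients $\hat\mu(i,X;k,Z)$ of all new far sums are therefore already known.

We add the new columns together, treating the blocks $I$ of start positions from right to left.

1. Form the matrix with rows $(i,X)$, $i$ in block $I$, and columns $(k,Z)$, $k\le j_0$ in blocks $I+2$ and beyond. Its entries are $\hat\mu(i,X;k,Z)$.
2. Multiply it by the matrix with rows $(k,Z)$ and one column for each new $j$. The entry is $\hat\gamma(k,j,Z)$ if $\lfloor j/b\rfloor\ge\lfloor k/b\rfloor+2$, and zero otherwise. These values were obtained when the blocks to the right of $I$ were treated. The product holds all the new far sums for block $I$.
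3. Fill in the new cells of block $I$ in cell order, adding the near terms directly.

Finally, compute the new forward probabilities by (4).

Each product in step 2 is cut into products of $w\times w$ matrices, which are estimated by Lemma 3 and (AV). Adding nonnegative estimates preserves their relative error. Hence the new multipliers lie in the required range.

### 4.4 The provisional chart

The reference chart lags by up to $w$ words. To answer immediately, the parser extends it through the current epoch by *provisional* columns, which are discarded when the epoch ends.

Let $p>0$ be the reference value $\hat\pi_{j_0}$, and put

$$\tau=\frac{\varepsilon\,2^{-W}p}{10nl^2},\qquad\eta=\frac{\delta\tau}{4nlp}.$$

Note that $\eta$ is the same in all epochs, and that $\log(1/\eta)=O(W+\log l)$.

For blocks $J\ge I+2$, define a matrix of dimension $m=nb$ from the reference chart:

$$A_{IJ}[(i,X),(k,Z)]=\frac{\hat\alpha(i,X)\,\hat\mu(i,X;k,Z)}{\hat\alpha(k,Z)}\qquad(i\text{ in }I,\ k\text{ in }J).$$

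By (4) and $R(Z,Z)\ge1$, the numerator is at most the denominator. We read $0/0$ as 0. This matrix is first needed in a column $j\ge(J+2)b$. By then block $J$ lies inside the reference chart, because $w\le b$. The matrix never changes afterwards.

*Completion (provisional).* To compute column $j$, treat the blocks $I$ from right to left. For $I+2\le J\le\lfloor j/b\rfloor-2$, the vector

$$v_J[(k,Z)]=\hat\alpha(k,Z)\,\hat\gamma(k,j,Z)/p\qquad(k\text{ in }J)$$

is already known. For $c=(i,j,X)$ with $i$ in $I$,

$$\sum_J(A_{IJ}v_J)[(i,X)]=\hat\alpha(i,X)F(c)/p.\qquad(6)$$

Replace all entries of $A_{IJ}$ and $v_J$ below $\eta$ by zero. Estimate the resulting products by Lemma 3, using fresh random variables. Multiply their sum by $p/\hat\alpha(i,X)$ to obtain the estimate of $F(c)$, or use zero if $\hat\alpha(i,X)=0$. Then fill in the cells of block $I$, adding the near terms directly.

**Lemma 4** If all estimates from Lemma 3 succeed, every provisional cell satisfies the hypothesis of Lemma 2 with the above $\tau$. Moreover, all entries of the vectors $v_J$ are at most 2.

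*Proof.* Deleting entries only decreases a sum, so every multiplier is at most $1+\delta$. Lemma 1(b,c) then gives

$$\hat\alpha(k,Z)\hat\gamma(k,j,Z)\le e^\theta\pi_j\le e^\theta\pi_{j_0}\le\frac{e^\theta}{1-\theta}\,p\le2p .$$

This bounds the entries of $v_J$. The entries of $A_{IJ}$ are at most 1, so each deleted term of (6) is at most $2\eta$. There are at most $nl$ terms, so the total deleted is at most $2nl\eta=\delta\tau/(2p)$.

If $\hat\alpha(i,X)F(c)>\tau$, this is less than a fraction $\delta/2$ of (6). In that case $\xi(c)\ge(1-\delta/2)^2\ge1-\delta$, q.e.d.

The integers in these $(\max,+)$ products take only

$$H=O((W+\log l)/\delta)=O(u^{2002})$$

values, which permits a reduction to Boolean products. Keep one Boolean matrix for each value $a$, marking where the integer matrix equals $a$. For a query, form one Boolean vector for each value $a'$ in the same way. The answer in a row is the largest $a+a'$ whose Boolean product is 1 in that row. One $(\max,+)$ product thus costs $O(H^2)$ OMv queries.

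### 4.5 Coping with improbable words

Provisional values carry an additive error, which matters if the prefix probability falls steeply within an epoch. The parser detects this as follows.

On reading $x_{j-1}$, it computes the provisional $\hat\pi_j$ from (5). If $\hat\pi_j\ge2^{-W}p$, it reports this value.

Otherwise it raises an *alarm*. It discards the provisional columns and redoes the epoch from column $j_0+1$, evaluating all far sums directly. For the rest of the epoch it continues in this way and reports the values so obtained. These columns have all multipliers equal to 1, and they join the reference chart. If one of the values reported after an alarm is zero, then $\pi_j=0$ by Lemma 2, and all later outputs are zero.

**Lemma 5** If all estimates from Lemma 3 succeed, every reported value is within a factor $1\pm\varepsilon/2$ of $\pi_j$, and there are $O(l/W+1)$ alarms.

*Proof.* Values reported after an alarm are covered by Lemma 2 with $\tau=0$. For a provisional value, Lemmas 2 and 4 give

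$$\hat\pi_j\le e^\theta\pi_j,\qquad(1-\theta)\pi_j\le\hat\pi_j+\tfrac{\varepsilon}{10}\,2^{-W}p .$$

If there is no alarm, the last expression is at most $(1+\varepsilon/10)\hat\pi_j$. Since $\theta\le\varepsilon/10$, the accuracy claim follows.

If there is an alarm, that expression is at most $(1+\varepsilon/10)2^{-W}p$. Since $p\le e^\theta\pi_{j_0}$, we obtain $\pi_j\le2^{1-W}\pi_{j_0}$. The true prefix probability therefore drops by a factor of at least $2^{W-1}$ during the epoch.

Recurrences (1)–(5) express $\pi_j$ as a sum of products of $O(j)$ rule probabilities and entries of $R$. For a fixed grammar, $\pi_j$ is thus either zero or at least $2^{-O(l)}$. As $\pi_j$ is nonincreasing, only $O(l/W+1)$ such drops can occur, q.e.d.

### 4.6 Complexity issues

*Proof of Theorem 1.* Lemma 5 gives the accuracy. We first bound the probability of failure and then the time.

There are polynomially many calls to Lemma 3. Each draws its random variables after its operands have been determined, so a union bound applies.

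Each call to (AV) is restarted when it exceeds twice its expected time bound, up to $O(\log l)$ times. Each OMv instance is run in $O(\log l)$ independent copies with majority voting, and is restarted after every $m$ queries.

Our OMv queries depend on earlier answers, but this is harmless. In an ideal execution with correct answers, the queries are independent of the OMv algorithm's random bits. The real execution coincides with the ideal one until the first wrong majority.

The total failure probability is at most $1/l$. On a failing execution, the parser is stopped if it exceeds the time or number ranges established here. The time has four parts.

*Direct evaluation.* Near terms and equations (1), (2), (4) and (5) cost $O(l^2b)=O(l^3/s)$.

*Reference chart.* There are $O((l/w)^3)$ products of size $w$. Together they cost

$$O\big((l/w)^3\,r\,w^{2.998}\log l\big)=O(l^3u^2/w^{0.002})=O(l^3/u^2).$$

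*Alarms.* Each costs $O(wl^2)$. The total is $O((l/W+1)\,wl^2)=O(l^3/u)$.

*Provisional chart.* There are $O(s^2H)$ Boolean matrices of dimension $m=\Theta(l/s)$, and each receives $O(lrH)$ queries. Since $m\ge\sqrt l$, a query has amortized cost $O(m^2\log l/\sigma_l)$. This includes forming its vector and reading its answer. The total is

$$O(rH^2l^3\log l/\sigma_l)=O(l^3u^{4006}/u^{5000}).$$

Since $s\le u$, each part is $O(l^3/s)$, which is the stated bound. Appendix A shows that $O(\log l)$-bit arithmetic suffices, q.e.d.

Extending the reference chart over the final epoch also yields every substring probability within a factor $1\pm\varepsilon$, including the sentence probability $\gamma(0,l,S)$. This follows from the expansion of $\hat\gamma$ in the proof of Lemma 1.

## 5 Extension to Inputs Generated by the Grammar

Theorem 1 allows the next word to make any chart entry important. If the words come from the grammar itself, an entry with small forward weight rarely becomes important. Far completions can then be sampled.

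In this section the CNF grammar is part of the input. We count arithmetic operations on real numbers, as Stolcke (1994) does, and a draw of a uniform or exponential variable counts as one operation.

Let $T$ be a random parse tree and $\Lambda=\min(|T|,l)$. Assume $P(|T|\ge l)>0$, and let $\rho$ be a given number with

$$\rho\ \ge\ \frac{E[\Lambda]}{l\,P(|T|\ge l)} .$$

**Theorem 2** Let $0<\varepsilon,\varphi\le1/2$. There is an incremental algorithm with the following property. Suppose the input is the first $l$ words of a sentence drawn from the grammar, conditioned on having at least $l$ words. Then, with probability at least $1-\varphi$ over the sentence and the algorithm's choices, all $l$ outputs have relative error at most $\varepsilon$ and the number of operations is

$$O\!\left(n^3l^2+\frac{\rho\,n^{3/2}\,l^{5/2}\log(nl)}{\varepsilon\varphi}\right).$$

One can take $\rho=O(1)$ whenever $P(|T|\ge t)=\Theta(t^{-a})$ with $a<1$. An example is the grammar $S\to SS\mid a$ with equal rule probabilities.

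One can also take $\rho=e$ for running text from any CNF grammar. Here independent sentences are concatenated without boundary marks, and the text stops after each sentence with probability $1/l$. This process is again an SCFG, and it produces at least $l$ words with probability at least $1/e$.

For single sentences with exponentially decaying length probabilities, $\rho$ is exponential in $l$, and Theorem 2 gives no improvement.

### 5.1 Sampling far completions

Put

$$\kappa=\frac{6\rho nl^2}{\varepsilon^2\varphi},\qquad b=\left\lceil\frac{\rho\sqrt{l/n}}{\varepsilon\varphi}\right\rceil .$$

The parser performs a single run and reports $\hat\pi_j$, which is available before column $j$ is computed. If $\hat\pi_j=0$, it reports zero from then on.

*Completion (sampled).* For $c=(i,j,X)$, let $N(c)$ be a Poisson variable with mean

$$\lambda(c)=\kappa\,\hat\alpha(i,X)F(c)/\hat\pi_j .$$

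Replace $F(c)$ by $N(c)\hat\pi_j/(\kappa\hat\alpha(i,X))$, or by zero if $\hat\alpha(i,X)=0$. When $\lambda(c)>0$, the multiplier is $\xi(c)=N(c)/\lambda(c)$.

The counts can be drawn without computing $F(c)$. When column $k$ is finished, store for each $Z$ the cumulative sums of the weights

$$\hat\alpha(i,X)\,\hat\mu(i,X;k,Z),\qquad\lfloor i/b\rfloor\le\lfloor k/b\rfloor-2 .$$

Let $D(k,Z)$ be their total.

In a column $j$ with $\lfloor j/b\rfloor\ge\lfloor k/b\rfloor+2$, as soon as $\hat\gamma(k,j,Z)$ is known, draw a Poisson number of *particles* with mean $\kappa D(k,Z)\hat\gamma(k,j,Z)/\hat\pi_j$. Send each particle to a cell $(i,j,X)$, chosen in proportion to the stored weights by binary search. Let $N(c)$ be the number of particles that $c$ receives.

By Poisson splitting, a source sends independent Poisson numbers of particles to the different cells. We may therefore reveal the particles received by $c$ only when $c$ is reached. Given the earlier cells, $N(c)$ is then Poisson with mean $\lambda(c)$, as required.

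A Poisson variable can be drawn in time proportional to one plus its value. If $M$ particles are used in all, the number of operations is

$$O(n^3l^2+n^2l^2b+M\log(nl)).\qquad(7)$$

### 5.2 Accuracy

For the analysis, draw $T$ without conditioning and run the parser on its first $\Lambda$ words. Let $\Xi$ be the product of the multipliers of the far nodes of $T$ that end at or before $l$.

Fix a tree $T$ of positive probability, and let $v$ be a far node in cell $c$. If $\xi_{<v}(T)>0$, Lemma 1(a,b) shows that $\hat\pi_j>0$ and $\lambda(c)>0$. Given the earlier cells, $\xi(c)$ then has mean 1 and variance $1/\lambda(c)$.

Hence the partial products of the multipliers along $T$ form a martingale of mean 1. In particular, $E[\Xi]=1$. Also, $E[\hat\pi_j]=\pi_j$ for each fixed prefix.

**Lemma 6** $E[\Xi\ln\Xi]\le nl\,E[\Lambda]/\kappa$.

*Proof.* Write $\ln\Xi$ as a sum over far nodes. For fixed $T$ and $v$, the multipliers after $v$ average out by the martingale property. Using $\xi\ln\xi\le\xi(\xi-1)$, we get

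$$E[\Xi\ln\xi(c)\mid T]\le E[\xi_{<v}(T)/\lambda(c)\mid T].$$

Both sides are read as zero on outcomes with $\xi_{<v}(T)=0$.

Now fix a cell $c=(i,j,X)$ and a prefix $x_0\ldots x_{j-1}$. The run up to $c$ depends on $T$ only through this prefix. Sum the inequality, with weights $P(T)$, over the trees in $\mathcal T_j$ with a far node in $c$. By Lemma 1(b), the result is at most

$$E\!\left[\frac{\hat\alpha(i,X)F(c)}{\lambda(c)};\ \lambda(c)>0\right]\le\frac{E[\hat\pi_j]}{\kappa}=\frac{\pi_j}{\kappa}.$$

Summing $\pi_j$ over all prefixes of length $j$ gives $P(|T|\ge j)$. Column $j$ has at most $nl$ cells, and $\sum_{j=1}^lP(|T|\ge j)=E[\Lambda]$, q.e.d.

Let $\mathcal F_j$ record the first $j$ words, or the whole sentence if it is shorter, together with the counts in columns before $j$. Put $L_j=E[\Xi\mid\mathcal F_j]$.

Suppose $|T|\ge j$. The recorded counts depend on $T$ only through the recorded words, so the conditional law of $T$ is $P(\cdot\mid\mathcal T_j)$. The martingale property and Lemma 1(a) then give

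$$L_j=\hat\pi_j/\pi_j .$$

The function $f(t)=t\ln t-t+1$ is convex and nonnegative, and $f(t)\ge\varepsilon^2/3$ whenever $|t-1|\ge\varepsilon$. Thus $f(L_j)$ is a nonnegative submartingale, with $E[f(L_l)]\le E[f(\Xi)]=E[\Xi\ln\Xi]$. Doob's inequality and Lemma 6 yield

$$P\Big(\max_{j\le l}|L_j-1|\ge\varepsilon\ \Big|\ |T|\ge l\Big)\le\frac{3nl\,E[\Lambda]}{\kappa\varepsilon^2P(|T|\ge l)}\le\frac\varphi2 .\qquad(8)$$

### 5.3 Complexity

*Proof of Theorem 2.* By (8), it remains to bound the number of particles. Consider a cell $c=(i,j,X)$ and a fixed prefix of length $j$, which has probability $\pi_j$. Then

$$\pi_j\,E[L_jN(c)]=\kappa\,E[\hat\alpha(i,X)F(c)]=\kappa\,P(T\in\mathcal T_j\text{ has a far node in }c).$$

The second equality uses Lemma 1(b) and the martingale property. Sum over prefixes and cells, writing $j(c)$ for the column of $c$. Lemma 1(c) gives

$$E\Big[\sum_cL_{j(c)}N(c)\Big]\le\kappa\,E[\Lambda]/b .$$

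Outside the event in (8), every $L_j$ is at least $1/2$. Put $M=4\kappa\rho l/(b\varphi)$. By Markov's inequality, the conditional probability of being outside that event and using more than $M$ particles is at most

$$\frac{2\kappa E[\Lambda]}{bM\,P(|T|\ge l)}\le\frac\varphi2 .$$

Our choice of $b$ gives

$$M\le\frac{24\rho\,n^{3/2}l^{5/2}}{\varepsilon\varphi},\qquad n^2l^2b\le n^2l^2+\frac{\rho\,n^{3/2}l^{5/2}}{\varepsilon\varphi}.$$

Substituting into (7) proves the theorem, q.e.d.

## 6 Discussion

### 6.1 Relation to pruning

Stolcke (1994: Section 6.2) proposes discarding states with small forward probability and leaves the effect to experiment. Both of our algorithms use forward probabilities in this spirit, with proved error bounds.

The first prunes only provisionally, so a discarded analysis can be recovered from the reference chart. The second rounds weights at random so that their expectation is preserved.

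A comparable sampling bound for all inputs would have further consequences. A relative approximation decides membership in the language. A truly subcubic combinatorial algorithm for membership would in turn improve combinatorial clique detection (Abboud *et al.* 2015).

### 6.2 Other related work

The closest result to Theorem 1 is the reduction of incremental recognition to OMv by Dudek & Gawrychowski (2024). It determines which chart entries are nonzero, but not their size.

To handle sizes we use three further steps. Approximation is restricted to far completions, entries are normalized by forward probabilities, and failures of the truncation are charged to drops in the prefix probability. Together these reduce the incremental products to a narrow numerical range. The products of wide range can wait for the end of an epoch, where the algorithm of Alman & Vassilevska Williams (2026) applies.

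Several ingredients are borrowed. The scarcity of nodes with two large children is a standard property of trees, and related counts underlie approximate parsing algorithms such as that of Saha (2017). Lemma 3 is Cohen's (1997) estimator. The encoding of small integers by Boolean matrices is folklore.

Particle methods for incremental parsing were studied by Levy *et al.* (2008). Reweighting by an unbiased likelihood estimate, as in Section 5.2, is familiar from particle Markov chain Monte Carlo (Andrieu *et al.* 2010).

Table 1 compares the incremental algorithms.

| Algorithm | Output | Inputs | Total time |
|---|---|---|---|
| Stolcke 1994; Nowak & Cotterell 2023; Opedal *et al.* 2023 | exact probabilities | all | $O(l^3)$ |
| Dudek & Gawrychowski 2024 | membership | all | $l^3/2^{\Omega(\sqrt{\log l})}$ |
| Theorem 1 | probabilities within $1\pm\varepsilon$ | all | $l^3/2^{\Omega(\sqrt{\log l})}$ |
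| Theorem 2 | probabilities within $1\pm\varepsilon$ | generated, $\rho=O(1)$ | $O(l^{5/2}\log l)$ |

Table 1: Dependence on input length, for constant grammar size, error and failure probability.

## 7 Conclusions

Incremental prefix probabilities can be approximated in $o(l^3)$ time for every fixed SCFG and every input. Any polynomial saving for Boolean online matrix-vector multiplication gives a polynomial saving for this task. For running text generated by the grammar, sampling already brings the exponent down to $5/2$.

The constants in Theorem 1 make it a purely asymptotic result, whereas Theorem 2 only modifies the completion step of an ordinary chart parser. Neither theorem speeds up the exact incremental computation.

## A Appendix: Implementation Notes

We justify the word-size claim of Theorem 1. Probabilities are stored as floating-point numbers with $O(\log l)$-bit mantissas. The grammar's constants are fixed algebraic numbers, so they can be computed to this precision in polylogarithmic time.

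**Rounding.** No probability is ever subtracted from another. Define each multiplier relative to the exact far sum of the stored operands. Each monomial in the expansion of (1)–(5) then passes through $O(l^2)$ roundings.

With a sufficiently large constant in the mantissa length, these roundings change each weight in Lemma 1 by a factor within $1\pm\varepsilon/100$. The bounds in Lemmas 4 and 5 leave room for this change.

**Exponents.** Nonzero reference values lie between $2^{-O(l)}$ and $O(1)$. A nonzero provisional estimate of a far sum is $\Omega(p\eta^2)$, which is at least $2^{-O(l)}$ because $W\le l$. Hence all nonzero provisional values lie between $2^{-O(l^2)}$ and $O(1)$. Exponents, and the integers of Lemma 3, fit in $O(\log l)$ bits.

**Random variables and logarithms.** Lemma 3 tolerates an additional relative error of $\delta/100$ in its exponential variables and in the evaluation of its exponentials, and an additive error of $\delta/100$ in its logarithms. Except with inverse-polynomial probability, $O(\log l)$ random bits per variable suffice.

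Each evaluation takes polylogarithmic time. These costs are dominated by the products counted in Section 4.6.

**The $(\max,+)$ products.** We replace $-\infty$ by a sufficiently negative integer. The algorithm (AV) accesses entries through Fredman's trick, which compares sums of boundedly many entries. Its operations on our $O(\log l)$-bit integers therefore take constant time.

## References

Abboud, A., A. Backurs & V. Vassilevska Williams. 2015. If the current clique algorithms are optimal, so is Valiant's parser. *FOCS*.

Abney, S., D. McAllester & F. Pereira. 1999. Relating probabilistic grammars and automata. *ACL*.

Alman, J. & V. Vassilevska Williams. 2026. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783.

Andrieu, C., A. Doucet & R. Holenstein. 2010. Particle Markov chain Monte Carlo methods. *Journal of the Royal Statistical Society B* 72.

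Benedí, J.-M. & J.-A. Sánchez. 2007. Fast stochastic context-free parsing: A stochastic version of the Valiant algorithm. *Pattern Recognition and Image Analysis*.

Cohen, E. 1997. Size-estimation framework with applications to transitive closure and reachability. *Journal of Computer and System Sciences* 55.

Dudek, B. & P. Gawrychowski. 2024. Online context-free recognition in OMv time. *CPM*.

Jelinek, F. & J. D. Lafferty. 1991. Computation of the probability of initial substring generation by stochastic context-free grammars. *Computational Linguistics* 17.

Larsen, K. G. & R. Williams. 2017. Faster online matrix-vector multiplication. *SODA*.

Levy, R., F. Reali & T. L. Griffiths. 2008. Modeling the effects of memory on human online sentence processing with particle filters. *NIPS*.

Nowak, F. & R. Cotterell. 2023. A fast algorithm for computing prefix probabilities. arXiv:2306.02303.

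Opedal, A., R. Zmigrod, T. Vieira, R. Cotterell & J. Eisner. 2023. Efficient semiring-weighted Earley parsing. arXiv:2307.02982.

Pasti, C., A. Opedal, T. J. O'Donnell, R. Cotterell & T. Vieira. 2026. Prefix parsing is just parsing. arXiv:2604.21191.

Saha, B. 2017. Fast & space-efficient approximations of language edit distance and RNA folding: An amnesic dynamic programming approach. *FOCS*.

Stolcke, A. 1994. An efficient probabilistic context-free parsing algorithm that computes prefix probabilities. arXiv:cmp-lg/9411029.

Valiant, L. G. 1975. General context-free recognition in less than cubic time. *Journal of Computer and System Sciences* 10.
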